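\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Tracking the error of the product \\
           gives short proofs that gradient descent \\
           learns positive definite linear transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Bartlett, Helmbold and Long: a
deep linear network $\Theta_L\cdots\Theta_1$, trained by gradient
descent from the identity, efficiently learns any symmetric positive
definite matrix $\Phi$. Earlier proofs follow the layers on their way
to $\Phi^{1/L}$. We follow the error $\Theta_L\cdots\Theta_1-\Phi$.
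Once $\Phi$ is diagonal, one application of the mean value theorem both
confines the iterates and contracts the loss. There are no cases, and
no condition on the depth. An exact recursion for the same error gives
short proofs of the other two convergence theorems of that paper, for
targets near the identity and for asymmetric positive targets. These
proofs use no Hessian, and they remove a factor $d^5$ from the bounds in
dimension $d$.
\end{abstract}

\section{Introduction}
\label{s:intro}

Each layer of a residual network \citep{He16} adds a learned correction
to the identity map. If the corrections are linear and start at zero,
then training amounts to gradient descent on a product of $L$ matrices,
each initially equal to $I$ \citep{HM17}.

\citet{BHL18} proved three convergence theorems for this model, with a
target $\Phi\in\R^{d\times d}$ and the quadratic loss. The main one,
which gives their paper its title, says that gradient descent converges
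at a linear rate whenever $\Phi$ is symmetric positive definite. The
other two treat arbitrary targets near the identity and, with a
projection added to the algorithm, positive targets that need not be
symmetric.

This paper proves all three from first principles, keeping their
numbering. Every proof starts by writing down exactly what one step
does to the error of the product.

The main theorem is Theorem~\ref{t:spd} (Section~\ref{s:spd}). As in
earlier work, it reduces to the scalar iteration
$x\mapsto x-\eta x^{L-1}(x^L-\phi)$, where $\phi$ is an eigenvalue of
$\Phi$. The original analysis then has four stages. It uses a lower
bound on $L$ to place $\phi^{1/L}$ near $1$, checks that $x$ moves
toward this root without passing it, bounds the rate of approach, and
converts accuracy in $x$ into accuracy in $x^L$. We replace the four
stages by one equation. The mean value theorem shows that a step
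multiplies $x^L-\phi$ by a number that depends on a slope of $x^L$.
Bounding that slope seems to require knowing in advance where the step
lands. It does not if we continue $x^L$ linearly outside the interval of
interest, and the resulting equation shows that the iterates never leave
that interval.

For targets near the identity (Section~\ref{s:identity}), the triangle
inequality takes the place of both the Hessian estimate and the lower
bound on the gradient. It then suffices that $\Phi-I$ be small in
operator norm, so the initial loss may be proportional to $d$. For
asymmetric targets (Section~\ref{s:asym}), we keep the original outline
and replace the Hessian estimate by a telescoping sum.

One point in the original statement of the main theorem needs
correction. Its iteration bound is printed in terms of
$\|\Phi\|_2/\gamma$, where $\gamma$ is a lower bound on the eigenvalues,
while its proof works with $\max\{1,\|\Phi\|_2\}/\gamma$. We prove the
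bound with the second quantity. The two agree when $\|\Phi\|_2\ge1$, and
Section~\ref{s:failure} shows that the printed form is false for small
targets.

{\bf Related work.}
The shortest earlier proof of the main theorem that we know is due to
\citet[Theorem~2 and Lemma~3]{NS18}, who found the result independently
and need no condition on $L$. They factor $x-\phi^{1/L}$ out of the
update and note that the remaining polynomial is monotone. Evaluating it
at $1$ and at $\phi^{1/L}$ gives separate step sizes and rates for
$\phi>1$ and $\phi<1$, which are then compared across eigenvalues. Their
conclusion concerns the layers, and must still be converted into a bound
on the loss. Our proof dispenses with the root of the target, the
factorization, the cases and the conversion. \citet{CGMR20} study the
same iteration in much finer detail, for initializations $\alpha I$. The
reduction to scalars is common to all of these papers, and a
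continuous-time version appears in \citet{SMG14}.

The theorem on targets near the identity was extended by
\citet{ACGH19}, who track how nearly balanced the layers remain, and by
\citet{ZLG20}, who combine gradient bounds with a smoothness estimate
and already obtain a rate independent of $d$. In the present setting
both require a bound on $\|\Phi-I\|_F$. The constant $1/2$ allowed by
Arora et al.\ is larger than the one we allow for $\|\Phi-I\|_2$.

Our tools are not new. \citet{OS19} analyze general nonlinear least
squares through an exact error recursion built from an averaged
Jacobian, together with a potential that adds the size of the error to
the distance from the initial point. Equation~(\ref{e:mvt}) below is the
one-dimensional case of that recursion, and (\ref{e:invariant}) is an
operator norm version of that potential. The first-order part of
(\ref{e:error}) appears in \citet{NS18}. The one-line lower bound on the
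gradient in Section~\ref{s:asym} is the argument of \citet{HM17}, and
modifying a function outside a region that the iterates turn out not to
leave is a standard device. What we add is the observation that these
tools suffice.

\section{Preliminaries}

\subsection{Setting}

A network is a tuple $\Theta=(\Theta_1,\ldots,\Theta_L)$ of real
$d\times d$ matrices, with $L\ge1$. Write
$\Theta_{i:j}=\Theta_j\cdots\Theta_i$, an empty product being $I$. The
error and the loss for the target $\Phi$ are
\[
E=\Theta_{1:L}-\Phi,\qquad \ell(\Theta)=\tfrac12\|E\|_F^2 .
\]
This is the excess quadratic loss when the inputs are isotropic and
$\Phi$ is the least squares matrix.

With $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, every matrix $H$
satisfies
\begin{equation}
\label{e:gradient}
\langle E,\Theta_{i+1:L}H\Theta_{1:i-1}\rangle=\langle G_i,H\rangle,
\qquad\text{where}\quad G_i=\Theta_{i+1:L}^\top E\,\Theta_{1:i-1}^\top .
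\end{equation}
Thus $G_i$ is the gradient of $\ell$ with respect to $\Theta_i$. A
\emph{gradient step} of size $\eta>0$ simultaneously replaces each
$\Theta_i$ by $\Theta_i^+=\Theta_i-\eta G_i$. A superscript $+$ always
marks a value after one gradient step, and $\ell(t)$ is the loss after
$t$ iterations.

\subsection{Tools}

We write $\|\cdot\|_2$ for the operator norm. An unmarked $\|\cdot\|$
may be read as either the operator or the Frobenius norm; in both cases
$\|AXB\|\le\|A\|_2\|X\|\|B\|_2$.

Changing the factors of a product one at a time gives
\begin{equation}
\label{e:telescope}
B_{1:n}-A_{1:n}=\sum_{i=1}^n B_{i+1:n}(B_i-A_i)A_{1:i-1}.
\end{equation}
For a gradient step, this reads
\begin{equation}
\label{e:error}
E^+=E-\eta\sum_{i=1}^L T_i,
\qquad\text{where}\quad T_i=\Theta^+_{i+1:L}\,G_i\,\Theta_{1:i-1}.
\end{equation}

\section{Targets close to the identity}
\label{s:identity}

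\subsection{Procedure and bound}

Here and in Section~\ref{s:spd}, \emph{gradient descent} means starting
from $(I,\ldots,I)$ and taking gradient steps of a fixed size $\eta$.

\begin{theorem}
\label{t:identity}
If $\|\Phi-I\|_2\le 2/25$ and $\eta\le1/L$, then gradient descent
satisfies
\[
\ell(t)\le(1-\eta L/2)^{2t}\,\ell(0).
\]
Hence $\ell(t)\le\epsilon$ once
$t\ge\frac{1}{\eta L}\ln\frac{\ell(0)}{\epsilon}$.
\end{theorem}

The hypothesis on $\Phi$ holds whenever $\ell(0)\le2/625$, so this
contains Theorem~1 of \citet{BHL18}.

\subsection{Proof of Theorem~\ref{t:identity}}

Let $r=L\max_i\|\Theta_i-I\|_2$. We show that each step contracts the
error and preserves the inequality
\begin{equation}
\label{e:invariant}
r+\tfrac52\|E\|_2\le\tfrac15,
\end{equation}
which holds at the start.

Given (\ref{e:invariant}), we have
$\|G_i\|_2\le(1+\frac1{5L})^{L-1}\|E\|_2\le\frac54\|E\|_2$, because
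$e^{1/5}<\frac54$. Since $\eta L\le1$, it follows that
\begin{equation}
\label{e:move}
r^+\le r+\tfrac54\eta L\|E\|_2\le\tfrac15 .
\end{equation}
So
$T_i=\Theta^+_{i+1:L}\Theta_{i+1:L}^\top\,E\,
\Theta_{1:i-1}^\top\Theta_{1:i-1}$
is a product of $E$ and $2L-2$ factors of the form $I+Z$ with
$\|Z\|_2\le\frac1{5L}$. Multiplying out,
\[
\|T_i-E\|\le\Big(\big(1+\tfrac1{5L}\big)^{2L-2}-1\Big)\|E\|
\le(e^{2/5}-1)\|E\|\le\tfrac12\|E\| .
\]
By (\ref{e:error}), $E^+=(1-\eta L)E-\eta\sum_i(T_i-E)$, and therefore
\[
\|E^+\|\le(1-\eta L/2)\|E\| .
\]
In the operator norm, this says that $\frac52\|E\|_2$ falls by at least
$\frac54\eta L\|E\|_2$. That offsets the growth of $r$ in
(\ref{e:move}), so (\ref{e:invariant}) is preserved. In the Frobenius
norm, it is the claimed contraction. \qed

\section{Targets that are symmetric and positive definite}
\label{s:spd}

We come to the main theorem. Its proof uses nothing from the preceding
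sections beyond the definitions.

\begin{theorem}
\label{t:spd}
Let $\Phi$ be symmetric with eigenvalues in $[\gamma,\Gamma]$, where
$0<\gamma\le1\le\Gamma$. For every $L\ge1$ and every
$\eta\le1/(L\Gamma^2)$, gradient descent satisfies
\[
\ell(t)\le(1-\eta L\gamma^2)^{2t}\,\ell(0).
\]
Hence $\ell(t)\le\epsilon$ once
$t\ge\frac{1}{2\eta L\gamma^2}\ln\frac{d\,\Gamma^2}{2\epsilon}$.
\end{theorem}

To recover Theorem~2 of \citet{BHL18}, take
$\Gamma=\max\{1,\|\Phi\|_2\}$. All of their step sizes
$\eta\le1/(L(1+\|\Phi\|_2^2))$ are allowed, and their lower bound on $L$
is not needed. Both $\Gamma$ and $1/\gamma$ are at most $\Gamma/\gamma$,
so for $\epsilon\le1/2$ the number of iterations is
$\poly(\Gamma/\gamma,1/\eta)\log(d/\epsilon)$.

\subsection{Proof of Theorem~\ref{t:spd}}

An orthogonal change of basis preserves the initialization, the update
rule and the loss, so we may take $\Phi$ to be diagonal. If all layers
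equal one diagonal matrix $D$, then every $G_i$ equals
$D^{L-1}(D^L-\Phi)$. The layers therefore stay equal and diagonal. Each
diagonal entry $x$ starts at $1$ and obeys
\[
x^+=x-\eta x^{L-1}(x^L-\phi),
\]
where $\phi\in[\gamma,\Gamma]$ is the corresponding entry of $\Phi$.

The interval $J=\{x>0:\gamma\le x^L\le\Gamma\}$ contains $1$. On $J$ we
have $\gamma\le x^{L-1}\le\Gamma$, because $x^{L-1}$ lies between $1$
and $x^L$. Let $h:\R\to\R$ equal $x^L$ on $J$ and continue along the
tangent lines of $x^L$ at the two ends. Then $L\gamma\le h'\le L\Gamma$
everywhere.

If $x\in J$, then $x^+-x=-\eta x^{L-1}(h(x)-\phi)$, so the mean value
theorem gives a point $\xi$ with
\begin{equation}
\label{e:mvt}
h(x^+)-\phi=(1-\theta)\,(h(x)-\phi),
\qquad \theta=\eta x^{L-1}h'(\xi)\in[\eta L\gamma^2,\,1].
\end{equation}
Thus $h(x^+)$ lies between $h(x)$ and $\phi$, hence in
$[\gamma,\Gamma]=h(J)$. As $h$ is strictly increasing, $x^+\in J$. So
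the iterates stay in $J$, where (\ref{e:mvt}) says that each step
multiplies $x^L-\phi$ by a number in $[0,1-\eta L\gamma^2]$. Squaring
and summing over the diagonal proves the first claim. The second follows
from $\ell(0)\le d\,\Gamma^2/2$. \qed

\medskip
With the sharper bounds $\gamma^{1-1/L}\le x^{L-1}\le\Gamma^{1-1/L}$ on
$J$, the same proof allows $\eta\le1/(L\Gamma^{2-2/L})$, which is the
full range of step sizes in Theorem~2 of \citet{NS18}.

\section{Positive targets without symmetry}
\label{s:asym}

Fix $\gamma>0$, and let $\cH$ be the set of matrices $A$ with
$u^\top Au\ge\gamma$ for every unit vector $u$. As an intersection of
closed half-spaces, $\cH$ is closed and convex. By the Cauchy--Schwarz
inequality, all singular values of its members are at least $\gamma$.

\subsection{Balancing the layers}

\begin{definition}
A factorization $A=\Theta_{1:L}$ is \emph{balanced} if the singular
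values of each $\Theta_i$ are the $L$th roots of those of $A$.
\end{definition}

Any balanced factorization will serve. We check that the one introduced
by \citet{BHL18} qualifies. Let $A\in\cH$ have polar decomposition $RP$.
The orthogonal matrix $R$ has no eigenvalue $-1$, since $Rv=-v$ would
give $v^\top Av=-v^\top Pv\le0$. So $R$ is an orthogonal direct sum of
an identity and plane rotations through angles in $(-\pi,\pi)$. Dividing
the angles by $L$ gives its principal $L$th root $S$, which is
orthogonal. Their factors, numbered from input to output, are
$\Theta_i=S^iP^{1/L}S^{1-i}$. These have the singular values of
$P^{1/L}$, and their product is $S^LP=A$.

\subsection{Procedure and bound}

The \emph{power projection algorithm} of \citet{BHL18} starts with every
layer equal to $\gamma^{1/L}I$. One iteration takes a gradient step,
projects the new product onto $\cH$ in the Frobenius norm, and replaces
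the layers by a balanced factorization of the result.

\begin{theorem}
\label{t:asym}
Let $\Phi\in\cH$ and $b=(2\|\Phi\|_F)^{1/L}$. If
$\eta\le1/(3Lb^{2L-2})$, then the power projection algorithm satisfies
\[
\ell(t)\le(1-\eta L\gamma^{2-2/L})^t\,\ell(0).
\]
For the largest such $\eta$, we have $\ell(t)\le\epsilon$ once
$t\ge\frac{12\|\Phi\|_F^2}{\gamma^2}\ln\frac{\|\Phi\|_F^2}{2\epsilon}$.
\end{theorem}

This contains Theorem~3 of \citet{BHL18}, whose proof gives a count
larger by a factor of order $d^5$.

\subsection{Proof of Theorem~\ref{t:asym}}

The diagonal entries of $\Phi$ are at least $\gamma$, so initially
$\|E\|_F=\|\Phi-\gamma I\|_F\le\|\Phi\|_F=b^L/2$. By induction, it
suffices to prove the contraction for an iteration that starts with
$\|E\|_F\le b^L/2$.

The product then lies in $\cH$ and has norm at most $b^L$. By balance,
every layer has its singular values in $[\gamma^{1/L},b]$, so
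\begin{equation}
\label{e:sandwich}
\gamma^{1-1/L}\|E\|_F\le\|G_i\|_F\le b^{L-1}\|E\|_F .
\end{equation}
The gradient step thus moves each layer by at most
$\eta b^{2L-1}/2\le b/(6L)$. All old and new layers have operator norm
at most $\beta=b(1+\frac1{6L})$, and
$\eta L\beta^{2L-2}\le e^{1/3}/3\le\frac12$.

Put $s=\sum_i\|G_i\|_F$ and $g=\sum_i\|G_i\|_F^2$, so that $s^2\le Lg$.
By (\ref{e:telescope}), the step changes a product of $n$ consecutive
layers by at most $\eta\beta^{n-1}s$ in the Frobenius norm. Taking $n=L$
and $n=L-i$,
\[
\|E^+-E\|_F\le\eta\beta^{L-1}s,
\qquad
\|T_i-\Theta_{i+1:L}G_i\Theta_{1:i-1}\|_F\le\eta\beta^{L-2}s\,\|G_i\|_F .
\]
Using (\ref{e:error}), then (\ref{e:gradient}) with $H=G_i$, and then
$\|E\|_F\le\beta^L/2$, we get
\begin{align*}
\ell(\Theta^+)-\ell(\Theta)
&=-\eta\sum_i\langle E,T_i\rangle+\tfrac12\|E^+-E\|_F^2\\
&\le-\eta g+\eta^2s^2\big(\beta^{L-2}\|E\|_F+\tfrac12\beta^{2L-2}\big)\\
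&\le-\eta g\,(1-\eta L\beta^{2L-2})\;\le\;-\eta g/2 .
\end{align*}
By (\ref{e:sandwich}), $g\ge2L\gamma^{2-2/L}\ell(\Theta)$, so the
gradient step achieves the claimed contraction. Projection onto a closed
convex set containing $\Phi$ cannot increase the distance to $\Phi$, and
factoring leaves the product unchanged. This proves the first claim.

For the second, note that $\gamma\le\|\Phi\|_F\le b^L$. The largest
$\eta$ therefore satisfies
\[
\eta L\gamma^{2-2/L}=\tfrac13(\gamma/b^L)^{2-2/L}
\ge\frac{\gamma^2}{12\|\Phi\|_F^2},
\]
and $\ell(0)\le\|\Phi\|_F^2/2$. \qed

\section{Failure of a scale-free bound}
\label{s:failure}

We now justify reading $\|\Phi\|_2$ as $\max\{1,\|\Phi\|_2\}$ in the
iteration bound of the main theorem. A small target takes long to learn
even when it is perfectly conditioned.

\begin{proposition}
Let $d=1$, $0<\gamma\le1/4$, $\Phi=2\gamma$, $L\ge2$ and $\eta=1/(2L)$.
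Gradient descent needs at least $\frac1{3\gamma}-1$ iterations to reach
loss $\gamma^2/2$.
\end{proposition}

\begin{proof}
By the proof of Theorem~\ref{t:spd} with $\Gamma=1$, the layers share a
value $x\in(0,1]$. Let $w=x^L$. Then
$x^+\ge x(1-\eta x^{L-2}w)\ge x(1-\eta w)$, and Bernoulli's inequality
gives
\[
w^+\ge w(1-w/2)\ge w/(1+w).
\]
So $1/w$ grows by at most $1$ per step, and $w\ge1/(t+1)$ after $t$
steps. Loss at most $\gamma^2/2$ requires $w\le3\gamma$.
\end{proof}

For a large enough fixed $L$, these instances meet all hypotheses of the
original theorem, and $\|\Phi\|_2/\gamma=2$. With $\epsilon=\gamma^2/2$,
a bound $\poly(L,\|\Phi\|_2/\gamma,1/\eta)\log(d/\epsilon)$ would be
$O(\log(1/\gamma))$, which the proposition rules out as $\gamma\to0$.

\begin{thebibliography}{9}

\bibitem[Arora et~al.(2019)]{ACGH19}
S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu.
\newblock A convergence analysis of gradient descent for deep linear
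neural networks.
\newblock In \emph{ICLR}, 2019. arXiv:1810.02281.

\bibitem[Bartlett et~al.(2018)]{BHL18}
P.~L. Bartlett, D.~P. Helmbold, and P.~M. Long.
\newblock Gradient descent with identity initialization efficiently
learns positive definite linear transformations by deep residual
networks.
\newblock In \emph{ICML}, 2018. Theorem numbers and statements refer to
arXiv:1802.06093.

\bibitem[Chou et~al.(2020)]{CGMR20}
H.-H. Chou, C.~Gieshoff, J.~Maly, and H.~Rauhut.
\newblock Gradient descent for deep matrix factorization: Dynamics and
implicit bias towards low rank.
\newblock arXiv:2011.13772, 2020.

\bibitem[Hardt and Ma(2017)]{HM17}
M.~Hardt and T.~Ma.
\newblock Identity matters in deep learning.
\newblock In \emph{ICLR}, 2017.

\bibitem[He et~al.(2016)]{He16}
K.~He, X.~Zhang, S.~Ren, and J.~Sun.
\newblock Deep residual learning for image recognition.
\newblock In \emph{CVPR}, 2016.

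\bibitem[Nar and Sastry(2018)]{NS18}
K.~Nar and S.~S. Sastry.
\newblock Step size matters in deep learning.
\newblock In \emph{NeurIPS}, 2018. arXiv:1805.08890.

\bibitem[Oymak and Soltanolkotabi(2019)]{OS19}
S.~Oymak and M.~Soltanolkotabi.
\newblock Overparameterized nonlinear learning: Gradient descent takes
the shortest path?
\newblock In \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem[Saxe et~al.(2014)]{SMG14}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
\newblock Exact solutions to the nonlinear dynamics of learning in deep
linear neural networks.
\newblock In \emph{ICLR}, 2014.

\bibitem[Zou et~al.(2020)]{ZLG20}
D.~Zou, P.~M. Long, and Q.~Gu.
\newblock On the global convergence of training deep linear ResNets.
\newblock In \emph{ICLR}, 2020. arXiv:2003.01094.

\end{thebibliography}

\end{document}
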